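# The Exact Limit of Deterministic Job Scanning in Clouds against Window Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud that receives genuine and malicious jobs can spend one time slot scanning a job, and drop the job if it is malicious. Abdulazeez, Garncarek, Kowalski and Wong described the capacity region of such a cloud for stochastic arrivals with known rates. We determine how much of this region a deterministic scheduler can keep when an adversary injects both kinds of jobs, subject to the rates in every window of $w$ slots lying in $\rho$ times the region. For long windows, and in the worst case over clouds, the threshold is exactly
$$\rho=1-\frac{2}{9\sqrt3}\approx0.8717 .$$
Below it, a scheduler that knows $w$ and $\rho$ is stable in every cloud. Above it, given jobs of length 3 and enough job types, no deterministic scheduler is stable even on one server. If the constraint is imposed on intervals of all lengths (a leaky-bucket adversary with known parameters), every $\rho<1$ can be stabilized deterministically. With enough types and a large enough burst, however, the backlog must then be exponential in $1/(1-\rho)$.

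## 1 Introduction

An infrastructure cloud serves a stream of requests for virtual machines, and some of these requests are faulty or hostile. A scan can expose them, but it runs on the same machines as the useful work. The provider can therefore be overloaded both by scanning too much and by scanning too little.

Abdulazeez et al. [1] studied this trade-off for stationary traffic. For each job type and length, their strategy Scan-Opt scans all jobs or none, whichever is cheaper at the given arrival rates. The rates whose resulting work fits on the servers form the *capacity region*. They leave adversarial arrivals of malicious jobs as an open problem, without fixing a model.

We ask how far their guarantee extends to traffic that changes adversarially while staying inside the region. The scheduler sees the type and length of each job, but it must pay to learn where the malicious jobs are. If it is deterministic, a run of clean scans tells it little, because the attack may sit in the jobs it has not yet examined. It does know that *some* way of scanning makes the traffic fit. We find exactly what this knowledge is worth.

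Section 2 gives the model. The algorithm and its analysis are in Sections 3 and 4, and the matching lower bound is in Section 5. Section 6 treats leaky-bucket adversaries, and Section 7 concludes.

### 1.1 Related Work

The framework of [1] builds on the cloud model of Maguluri, Srikant and Ying [2] and on MaxWeight [3]. Window and leaky-bucket adversaries come from adversarial queueing theory [4, 5]. In packet routing the two are equivalent at rates below 1 [6], and MaxWeight remains stable under feasible adversarial traffic with slack [7]. With scanning, the two adversaries turn out to have different thresholds.

The closest bounds are those of Dürr, Erlebach, Megow and Meißner [8] for scheduling with testing. Against a clairvoyant optimum, the best makespan ratio is the golden ratio deterministically and $4/3$ with randomization. On one server with our integer lengths, their rules support rates up to $2/3$ and $3/4$, respectively. Rozhoň [9] shows, for total completion time and bounded lengths, that random sampling is instance-optimal and that no deterministic algorithm is. The deterministic lower bounds in both papers give unfavourable answers to the first tests. Our adversary does so too, but it must ration these answers among the types to stay inside the region.

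Learning a label only by paying to inspect it is known as apple tasting [10], whose deterministic version is studied in [11].

We borrow four ideas:

- a random threshold whose law solves a differential equation, as in ski rental [13];
- water-filling, as in online matching [14];
- nearest-to-source priority [5];
- continuing to inspect while inspection has paid for itself, as in [12].

Our proofs do not rely on any cited result.

### 1.2 Our Contributions

For a given set of job lengths we define an explicit constant $\rho^*$. Its smallest value is $1-2/(9\sqrt3)$, attained when 3 is one of the lengths.

- For every cloud, every $\rho<\rho^*$ and every sufficiently large $w$, we give a deterministic scheduler that is stable against the window adversary (Theorem 1).
- For every $\rho>\rho^*$, we give a one-server cloud in which no deterministic scheduler is stable once $w$ is large (Theorem 2).
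- Schedulers that decide on arrival whether to scan, as RobustMaxWork [1] does, can be overloaded at any $\rho>3/4$ with jobs of length 2. This holds even if they are randomized (Theorem 3).
- Against a leaky-bucket adversary with a large burst $b$, on one server with $J$ types, the optimal deterministic backlog jumps from $O(b+J)$ to $\Omega(bJ)$ at the same constant $\rho^*$. With enough types it is at least exponential in $1/(1-\rho)$ (Theorem 4).
- Nevertheless, every leaky-bucket adversary of rate below 1 can be stabilized deterministically in every cloud (Theorem 5).

Our schedulers are centralized and know the parameters of the adversary. The adversary controls the genuine jobs as well as the malicious ones.

## 2 Model

**Jobs.** There are $J$ job types and $I$ positive integer lengths $L_1,\dots,L_I$, the largest being $L_{\max}$. A *class* $c$ consists of a type and a length $L_c$. The class of a job is visible on arrival. Whether the job is genuine or malicious is hidden.

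**Scanning.** An *operation* is a scan or one unit of processing, and it takes one slot. A scan reveals the status of a job and removes the job if it is malicious. Any other job leaves after $L_c$ units of processing.

**Servers and feasible configurations.** The set $\mathcal S\subset\mathbb Z_{\ge0}^J$ of feasible configurations is finite, is closed downwards, and contains the unit vectors. In each slot the scheduler picks $N\in\mathcal S$ and performs one operation on each of at most $N_j$ jobs of type $j$.

A *unit cloud* has $n$ servers, each hosting one job of any type at a time, so $\mathcal S=\{N:\|N\|_1\le n\}$. This is the case, for example, if every type needs more than half of a server's memory.

**Notation.**

- $n_c(B)$, $g_c(B)$ and $m_c(B)$ count all, genuine and malicious class-$c$ jobs in a set $B$.
- $Q(t)$, the *backlog*, is the total remaining length of the jobs present at time $t$.
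- $h(q)=\max_{N\in\mathcal S}q\cdot N$ and $\nu=\max_{N\in\mathcal S}\|N\|_1$. For $q\ge0$ we have $h(q)\ge\|q\|_1/J$.

**Work and load.** If exactly the jobs in $X\subseteq B$ are scanned, the number of type-$j$ operations that $B$ needs is
$$C_j(B,X)=\sum_{c\text{ of type }j}\bigl(L_cn_c(B)+g_c(X)-(L_c-1)m_c(X)\bigr).$$
The *load* of $B$ is its work under Scan-Opt, applied class by class:
$$\Phi_j(B)=\sum_{c\text{ of type }j}\min\{L_cn_c(B),\ n_c(B)+L_cg_c(B)\}.$$
If $B$ arrives during $T$ slots, its empirical rates lie in the capacity region exactly when $\Phi(B)\in T\cdot co(\mathcal S)$, where $co$ denotes the convex hull.

**Adversaries.** A *$(w,\rho)$ window adversary* satisfies $\Phi(B)\in\rho w\cdot co(\mathcal S)$ for the jobs $B$ of any $w$ consecutive slots. A *$(\rho,b)$ leaky-bucket adversary*, with $b$ a positive integer, satisfies $\Phi(B)\in(\rho T+b)\cdot co(\mathcal S)$ for the jobs of any $T$ consecutive slots, for every $T$.

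The two differ because the region is not convex. On one unit server with length 2, half a genuine job per slot has load 1, and so does one malicious job per slot. The average of these two streams has load $5/4$. The long-run rates of a window adversary may thus leave the region. Even so, Lemma 2 below shows that a scheduler that is told the Scan-Opt choices of each window can be stable for every $\rho<1$.

**Stability.** A scheduler is stable if $\sup_tQ(t)<\infty$ on every input that the adversary may generate. For a randomized scheduler we use $\sup_tE[Q(t)]$.

**The threshold.** Put $\gamma_1=0$ and, for $L\ge2$,
$$\gamma_L=\max_{0\le u\le1}\frac{u-u^L}{L}=\frac{L-1}{L}\,L^{-L/(L-1)}.$$
Define $\rho^*=1-\max_i\gamma_{L_i}$.

| $L$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $1-\gamma_L$ | 0.8750 | 0.8717 | 0.8819 | 0.8930 | 0.9029 |

For $L\ge7$ we have $\gamma_L<(L-1)/L^2\le6/49<\gamma_3$. So the largest value of $\gamma_L$ is $\gamma_3=2/(9\sqrt3)$.

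## 3 Main Algorithm

Time is cut into frames of $T$ slots, and the jobs of one frame form a *batch*. A *scanning rule* receives a batch $B$ and weights $q\ge0$. It scans jobs one at a time, using earlier results, and stops with a scanned set $X$. For $0<\varepsilon<1$, the rule *fits with slack $\varepsilon$* if
$$q\cdot C(B,X)\le(1-\varepsilon)\,T\,h(q)\tag{1}$$
for every $q\ge0$ and every batch that the adversary can inject.

Our rule uses the function
$$F_L(y)=\frac{1-\bigl(L(1-y)\bigr)^{-L/(L-1)}}{1-\gamma_L}\qquad(0\le y\le1-1/L),$$
with $F_L(y)=0$ for larger $y$, and $F_1=0$. It is continuous and non-increasing. Also $F_L(0)<1$, because $\gamma_L<L^{-L/(L-1)}$. The *index* of a nonempty class is $F_{L_c}(g_c(X)/n_c(B))$. The jobs of each class are kept in a fixed order.

```
Algorithm 1: WaterScan(B, q)
  X ← ∅
  while (1) fails and some class with an unscanned job has positive index:
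      among the classes with an unscanned job, take one of largest index
      scan its next job and add it to X
```

The key idea is to lower the priority of a class with every clean scan, and to stop as soon as the batch fits. The rule runs through all the outcomes of a randomized threshold strategy, so it can stop at a good one without tossing any coins.

A batch now becomes a sequence of operations: first the scans chosen by the rule, and then the remaining processing in a fixed order. The next operation is always known, although later ones need not be. The *position* of a batch is the number of its operations already performed. Let $\delta=\varepsilon/(4J\nu(L_{\max}+1))$. Define $W_j$ as the sum of $\delta^{\text{position}}$ over the admitted unfinished batches whose next operation has type $j$.

```
Algorithm 2: BatchMaxWork(T, ε, scanning rule)
  at the start of each frame:
      q ← W
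      admit the batch of the previous frame, with its weights fixed to q
  in each slot:
      choose N in S maximizing W · N
      for each j, among the batches whose next operation has type j,
          advance the N_j of lowest position (all of them, if fewer)
```

## 4 Analysis

**Theorem 1.** *In any cloud, suppose that $0<\rho<\rho^*(1-IJ/w)$, and set $T=w$ and $\varepsilon=1-\rho/\rho^*-IJ/w$. Then BatchMaxWork with WaterScan is stable against the $(w,\rho)$ window adversary. On one unit server, a deterministic scheduler can keep the backlog at most $2L_{\max}w$.*

The proof uses one lemma about scanning and one about scheduling.

**Lemma 1.** *With these parameters, WaterScan fits with slack $\varepsilon$.*

*Proof.* For $\theta\in(0,1)$, obtain $X_\theta$ by scanning each class until its index is at most $\theta$ or it has no unscanned job. Indices never increase, and WaterScan always takes a largest one. So without the test (1), it would pass through every set $X_\theta$. It suffices to find one $\theta$ for which $X_\theta$ satisfies (1).

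Draw $\theta$ uniformly. Consider a class of length $L\ge2$ with $M\ge1$ jobs, $G$ of them genuine, and write $F=F_L$. Let $k\ge0$ be the least integer with $F(k/M)\le\theta$. Then $\Pr[k>g]=F(g/M)$ for every integer $g\ge0$.

If $k\le G$, the work of the class is at most $LM+k$. If $k>G$, the whole class is scanned and its work is $LM+G-(L-1)(M-G)$. The expected work is therefore at most
$$LM+\sum_{g=0}^{G-1}F(g/M)-(L-1)(M-G)F(G/M)\ \le\ M\psi(G/M)+1,$$
where
$$\psi(y)=L+\int_0^yF(s)\,ds-(L-1)(1-y)F(y).$$

Since $L\gamma_L=(L-1)L^{-L/(L-1)}$, we have $\psi(0)=1/(1-\gamma_L)$. For $y<1-1/L$,
$$\psi'(y)=LF(y)-(L-1)(1-y)F'(y)=\frac{L}{1-\gamma_L},$$
and $\psi$ is constant for larger $y$. Hence $\psi(y)=\min\{L,1+Ly\}/(1-\gamma_L)$.

So the expected work of the class is at most its load divided by $\rho^*$, plus 1. This also holds for classes of length 1, which are never scanned. Summing over the classes gives
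$$E[q\cdot C(B,X_\theta)]\le\frac{q\cdot\Phi(B)}{\rho^*}+I\|q\|_1\le\Bigl(\frac{\rho w}{\rho^*}+IJ\Bigr)h(q)=(1-\varepsilon)wh(q).$$
Some $\theta$ does at least as well as the average. ∎

**Lemma 2.** *Suppose that every batch has $\Phi(B)\in T\cdot co(\mathcal S)$ and that the scanning rule fits with slack $\varepsilon$. Then BatchMaxWork keeps the backlog below a constant depending only on the cloud, $T$ and $\varepsilon$.*

*Proof.* A batch has at most $\|\Phi(B)\|_1\le\nu T$ jobs, and so at most $R=(L_{\max}+1)\nu T$ operations. Fix the input. The whole sequence of operations of a batch is then determined when the batch is admitted.

Let $r(o)\ge0$ be the number of operations that precede $o$ in its batch. Let $O_j$ be the set of type-$j$ operations of admitted batches that have not yet been performed. Define
$$V=\sum_j\ \sum_{(o,o')\in O_j\times O_j}\delta^{\max\{r(o),r(o')\}},\qquad U_j=\sum_{o\in O_j}\delta^{r(o)}.$$
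Summing a geometric series in each batch gives $U\ge W$ and $\|U-W\|_1\le2\delta\|W\|_1$.

*Admission.* Let $q$ be the value of $W$ just before a batch is admitted, and let $C$ be the work of that batch. By (1) and the choice of $\delta$, the increase of $V$ is at most
$$2U\cdot C+R^2\le2q\cdot C+4\delta RJh(q)+R^2\le(2-\varepsilon)Th(q)+R^2 .$$

*Service.* In one slot, the type-$j$ part of $V$ falls by at least $2N_j(W_j-N_j)$. This is trivial if at most $N_j$ batches wait for type $j$, since then $W_j\le N_j$. Otherwise, pair each of the $N_j$ performed operations $o$ with the next operation $o'$ of each waiting batch that was not served. We have $r(o)\le r(o')$, the terms $\delta^{r(o')}$ sum to at least $W_j-N_j$, and both ordered pairs disappear. This proves the claim. So $V$ falls by at least $2h(W)-2\nu^2$ in the slot.

During a frame, at most $\nu T$ terms leave $W$, each of them at most 1. Thus $h(W)\ge h(q)-\nu^2T$ throughout the frame. The change of $V$ over the frame is therefore at most
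$$-\varepsilon Th(q)+K,\qquad K=R^2+2\nu^2T(T+1).$$

If $p$ batches are unfinished just before an admission, then $h(q)\ge p\delta^R/J$ and $p\delta^R\le V\le(pR)^2$. So $V$ grows by at most $K$ per frame, and it does not grow when it exceeds a fixed constant. Hence $V$ and $p$ are bounded. The backlog during the frame is at most $(p+2)R$. ∎

*Proof of Theorem 1.* Stability follows from Lemmas 1 and 2. On one unit server, run WaterScan with $q=(1,\dots,1)$. By Lemma 1, each batch can be finished during the next frame. At most two batches are then present, each of total length at most $L_{\max}w$. ∎

## 5 Determining the Limit of Stability

### 5.1 Deterministic schedulers

For $L,J\ge2$ and $0\le k\le J$, put
$$y_k=1-\prod_{s=1}^{L-1}\frac{J-k+s}{J+s},\qquad\gamma_{L,J}=\max_k\frac{(J-k)\,y_k}{JL}.$$

**Theorem 2.** *Consider a unit cloud with $n$ servers and $J\ge2$ types, in which $L\ge2$ is one of the lengths. Let $\rho>1-\gamma_{L,J}$. There is $\beta>0$ such that, for every sufficiently large $w$ and every deterministic scheduler, some input of the $(w,\rho)$ window adversary gives $Q(kw)\ge\beta nwk$ for all $k\ge1$. Moreover, $\gamma_{L,J}\to\gamma_L$ as $J\to\infty$.*

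So $\rho^*$ in Theorem 1 cannot be replaced by a larger constant. Two types already cause a loss, since $\gamma_{2,2}=1/12$.

The proof rests on a set of jobs in which Scan-Opt saves work but the scheduler saves none.

**Lemma 3.** *Let $B$ contain $M$ jobs of length $L$ of each of $J$ types, with $M$ sufficiently large. Scans made in any order can be answered so that:*

*(i) the scanned set $X$ satisfies $\|C(B,X)\|_1\ge JLM$ at all times;*

*(ii) if every job not reported genuine is malicious, then $\|\Phi(B)\|_1\le(1-\gamma_{L,J})JLM+JL$.*

*For $J=L=2$, any positive multiple $M$ of 3 works, and then $\|\Phi(B)\|_1\le4M-M/3$.*

*Proof.* The numbers $y_k$ increase strictly from $y_0=0$, and
$$(J-k+L)(1-y_k)=(J-k+1)(1-y_{k-1}).$$
With $\sigma_k=L-1-Ly_k$, this says that $\sigma_k=(J-k)y_k-(J-k+1)y_{k-1}$. Therefore
$$\sigma_1+\dots+\sigma_k=(J-k)y_k.\tag{2}$$
The $\sigma_k$ decrease, and $\sigma_1>0$. Let $K$ be the last index with $\sigma_K\ge0$. By (2), $\sigma_1+\dots+\sigma_K=JL\gamma_{L,J}$.

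Set quotas $a_k=\lceil My_k\rceil$ for $1\le k\le K$, with $M$ large enough that they are distinct. Let $g_j$ and $m_j$ count the answers "genuine" and "malicious" given so far for type $j$. The adversary maintains the following invariant:

> For each $k\le K$, at most $J-k$ types have $g_j>a_k$.

It answers "genuine" whenever this preserves the invariant, and "malicious" otherwise.

A type receives the answer "malicious" only when, for some $k$, it has $g_j=a_k$ and $J-k$ other types exceed $a_k$. We then call it *blocked at level $k$*. It remains blocked forever, because the counts never fall.

At most one type is blocked at each level. For $k=1$ this holds because all the other types exceed $a_1$. For $k>1$, two blocked types would give $J-k+2$ types above $a_{k-1}$, contrary to the invariant.

To prove (i), we show that $\sum_j((L-1)m_j-g_j)\le0$. An unblocked type contributes $-g_j\le0$, so assume that some type is blocked, and let $k$ be the highest blocked level.

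- A type blocked at level $i$ contributes at most $(L-1)(M-a_i)-a_i\le M\sigma_i$.
- The $J-k$ types above $a_k$ are unblocked, and each contributes at most $-My_k$.

Since $\sigma_1,\dots,\sigma_k\ge0$, equation (2) shows that the sum is at most zero.

For (ii), the invariant says that the $k$-th smallest count $g_j$ is at most $a_k$, for each $k\le K$. The load of that type is at most $M+La_k\le LM-M\sigma_k+L$. Every other type has load at most $LM$. Summing proves (ii).

For $J=L=2$ we have $K=1$ and $y_1=\sigma_1=1/3$. No rounding occurs when 3 divides $M$. ∎

*Proof of Theorem 2.* Take
$$M=\Bigl\lfloor\frac{\rho nw-JL}{(1-\gamma_{L,J})JL}\Bigr\rfloor .$$
Since $\rho>1-\gamma_{L,J}$, there is $\beta>0$ such that $JLM\ge(1+\beta)nw$ for all large $w$.

Inject a copy of the set in Lemma 3 at each of the times $0,w,2w,\dots$, and answer the scans of each copy separately. Declare every job that is never scanned to be malicious. This defines a fixed input on which the deterministic scheduler behaves in the same way. Every window contains exactly one copy, so the input is admissible by (ii).

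For each copy, the operations received so far plus the remaining length are at least $\|C(B,X)\|_1$, where $X$ is the set scanned so far. By (i), this is at least $(1+\beta)nw$. At most $knw$ operations are performed before time $kw$, so $Q(kw)\ge\beta nwk$.

Finally, put $u=(J-k)/J$. Then $y_k=1-u^{L-1}+O(L^2/J)$ uniformly in $k$. Hence $\gamma_{L,J}\to\max_u(u-u^L)/L=\gamma_L$. ∎

### 5.2 Schedulers that decide on arrival

RobustMaxWork fixes whether a job will be scanned at the moment it arrives. That design has a lower ceiling, which matches the ratio $4/3$ of [8].

**Theorem 3.** *Consider one unit server with two types and jobs of length 2. If $\rho>3/4$ and $w$ is sufficiently large, then no scheduler that decides on arrival, deterministic or randomized, is stable against the $(w,\rho)$ window adversary.*

*Proof.* Every $w$ slots, inject $M=\lfloor\rho w/3\rfloor$ jobs of each type. A fresh fair coin makes one type entirely malicious and the other entirely genuine. The load is $3M\le\rho w$, and $4M>w$ for large $w$.

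The decisions for these jobs are independent of the coin. So each job needs at least two operations in expectation, whether it is scanned or not. The operations still needed at time $t$ number at most $2Q(t)$. Hence $E[Q(kw)]\ge k(4M-w)/2$.

Since $Q(kw)/k$ is bounded, the reverse Fatou lemma gives a fixed sequence of coins for which $\limsup_kE[Q(kw)]/k>0$. ∎

## 6 Leaky-Bucket Adversaries

### 6.1 Backlog

**Theorem 4.** *Consider deterministic schedulers on one unit server, against a $(\rho,b)$ leaky-bucket adversary with $\rho<1$.*

*(a) If $\rho<\rho^*$, the backlog can be kept at $O(L_{\max}(b+IJ)/(\rho^*-\rho))$.*

*(b) If $\rho>\rho^*$ and $b\ge b_0$, the adversary can force backlog $\beta b\lfloor J/J_0\rfloor$. Here $\beta,b_0,J_0>0$ depend only on $\rho$ and the lengths.*

*(c) Let 2 be one of the lengths and let $d\ge1$ be an integer. If $J\ge8d$, $b\ge96d$ and $\rho\ge1-1/(96d)$, the adversary can force backlog $2^d\lfloor b/(96d)\rfloor$.*

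*Proof.* (a) The adversary is also a $(w,\rho+b/w)$ window adversary. Apply Theorem 1 with the least integer $w>(b+IJ)/(\rho^*-\rho)$.

In (b) and (c) we inject once every $w\le b$ slots. An interval that contains $f$ injections has more than $(f-1)w$ slots. So the input is admissible if any $f$ consecutive injections have total load at most $\rho fw$.

(b) Choose a length $L$ and a number $J_0$ with $\rho>1-\gamma_{L,J_0}$. Run the construction of Theorem 2 with $w=b$ for $\lfloor J/J_0\rfloor$ injections, using $J_0$ new types each time. The loads of disjoint sets of types add up, so the input is admissible, and the backlog bound follows as before.

(c) Put $k=\lfloor b/(96d)\rfloor$ and $w=(96d-1)k$. Make $2^d$ injections of jobs of length 2.

For each $s=0,\dots,d-1$, divide the injections into consecutive *$s$-blocks* of $2^s$ injections. Reserve four pairs of types for each $s$, and assign them to the $s$-blocks cyclically. For each of the $d$ blocks that contain it, an injection brings $24k$ jobs of each type in the pair of that block. Its total length is $96dk$.

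Answer the scans in each $s$-block by Lemma 3, with $M=24k\,2^s$. The load of the block is then below its total length by at least $8k\,2^s$.

Consider a run of $f$ consecutive injections, and let $s\le d-1$ be largest such that the run contains an $s$-block. The run meets at most four $s$-blocks. Indeed, for $s=d-1$ there are only two. For smaller $s$, meeting five would mean containing three consecutive ones, and hence an $(s+1)$-block.

It follows that $f\le4\cdot2^s$, and that the types of the contained block occur nowhere else in the run. So the load of the run is at most
$$96dkf-8k\,2^s\le(96d-2)kf\le\rho fw .$$
By Lemma 3(i), the backlog at time $2^dw$ is at least $2^d(96dk-w)=2^dk$. ∎

### 6.2 Stability

The next theorem shows that Theorem 4 cannot be strengthened to instability.

**Theorem 5.** *For every cloud, every $0<\rho<1$ and every $b$, some deterministic scheduler is stable against the $(\rho,b)$ leaky-bucket adversary.*

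We construct a scanning rule that fits. Give each class a weight $q_c>0$. A job has *mass* $q_cL_c$. Its *value* is $q_c(L_c-1)$ if it is malicious and $-q_c$ if it is genuine. For a set $X$, let $\mu(X)$ be its mass and let $v_c(X)$ be the total value of its class-$c$ jobs. Put
$$P(X)=\sum_c\max\{v_c(X),0\},\qquad D(X)=\sum_c\max\{-v_c(X),0\}.$$
Both are subadditive over disjoint unions and are at most $\mu(X)$. Their difference is additive.

A *board* of length $H$ consists of disjoint job sets $B_1,\dots,B_H$, called *cells*, and known real *demands* $d_1,\dots,d_H$. Each cell has mass at most 1, and
$$P(B_s\cup\dots\cup B_t)\ge d_s+\dots+d_t\qquad\text{for all }s\le t.$$
In particular, $d_t\le1$. Each of the following turns a board into a board:

- restricting to consecutive cells, or lowering demands;
- merging the cells in consecutive groups of $k$, adding their demands, and dividing all weights and demands by $k$;
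- deleting a scanned set $X$ from a cell and subtracting $P(X)$ from the demand of that cell.

**Lemma 4.** *For every $\ell\ge0$ and $\eta,\tau\in(0,1]$, there are a length $H$ and a deterministic procedure with the following property. On every board of length $H$ with at most $\ell$ classes, the procedure scans a set $X$ such that*
$$D(X)\le\tau\mu(X)\qquad\text{and}\qquad P(X)-D(X)+\tau\mu(X)\ge\sum_td_t-\eta H.\tag{3}$$

To prove it we need a weaker object. An *$(\eta,\tau)$-probe* for $\ell$ classes is a deterministic procedure with constants $H_0$ and $\mu_0\in(0,1]$. It runs on any board of length $H_0$ with at most $\ell$ classes and all demands at least $\eta$. It scans a set $X$ with $\mu(X)\ge\mu_0$ and $D(X)\le\tau\mu(X)$.

**Lemma 5.** *If Lemma 4 holds for $\ell-1$ classes, then $(\eta,\tau)$-probes for $\ell$ classes exist for all $\eta,\tau\in(0,1]$.*

*Proof.* Scanning one whole cell is an $(\eta,1)$-probe. So it suffices to turn an $(\eta,\tau)$-probe, with constants $H_0$ and $\mu_0$, into an $(\eta,(1-\eta/24)\tau)$-probe.

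Let $\Pi$ be the procedure of Lemma 4 for $\ell-1$ classes and parameters $\eta/4$ and $\tau/2$, and let $H'$ be its length. Choose a multiple $A$ of $H'$ with $A\ge4H_0/\eta$. The cells of the new probe are the leaves of a complete $A$-ary tree of height $\lceil2A/\mu_0\rceil$. Lower all demands to $\eta$.

Let $X_u$ be the set scanned so far under a node $u$. The *board of $u$* is obtained by merging each child into one cell and deleting its scanned jobs as one set. A node is *clean* if $P(X_u)=0$ at the end of its treatment. Leaves are clean. Treat the internal nodes bottom-up as follows.

1. If all children are clean, the board of $u$ has all demands equal to $\eta$. In this case, run the given probe on its first $H_0$ cells.
2. For each class with $v_c(X_u)>0$, scan its jobs under $u$ until $v_c(X_u)=0$ or none is left. The value cannot skip zero, since it is a multiple of $q_c$ and falls in steps of $q_c$.
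3. If still $P(X_u)>0$, some class has no unscanned job under $u$. In this case, run $\Pi$ on each of the $A/H'$ consecutive parts of the board of $u$.

We measure all quantities per leaf, at the end of the treatment of $u$. Let $x(u)$ be the scanned mass, and let $p(u)=P(X_u)$. Let $y(u)$ be the mass scanned in Steps 2 and 3 at $u$ and its descendants. Bars denote averages over the children. Step 2 does not change $D(X_u)$, so subadditivity and induction give
$$D(X_u)\le\tau x(u)-\tau y(u)/2.\tag{4}$$

*Claim: $p(u)\le2y(u)$, and if $u$ is not clean then $y(u)\ge\eta/4$.*

We use induction, and only a node that is not clean needs an argument. Let $z$, $y_2$ and $y_3$ be the masses scanned in its three steps, so that $z\le H_0/A\le\eta/4$. The average demand in Step 3 is at least $\eta-\bar p-z-y_2$. By (3), we get $2y_3\ge\eta-\bar p-z-y_2-\eta/4$, and so
$$\bar p+2(y_2+y_3)\ge\eta/2.\tag{5}$$
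Since $\bar p\le2\bar y$, this gives $y(u)\ge\eta/4$. If $z>0$ then $\bar p=0$, and (5) gives $z\le y_2+y_3$. In either case, $p(u)\le\bar p+z+y_2+y_3\le2y(u)$. This proves the claim.

Put $\Psi=x+12y/\eta$. A node that is not clean has $\Psi\ge3$. By induction, a node of height $j$ has $\Psi\ge\min\{2,j\mu_0/A\}$. Indeed, if all its children are clean, Step 1 adds at least $\mu_0/A$ to their average. Otherwise one child exceeds the inductive bound by at least 1, which adds $1/A\ge\mu_0/A$.

At the root we thus have $\Psi\ge2$ and $x\le1$, so $x\ge y\ge\eta/12$. By (4), $D\le(1-\eta/24)\tau x$. ∎

*Proof of Lemma 4.* We use induction on $\ell$. For $\ell=0$ no demand is positive, and we scan nothing. For $\ell\ge1$, take an $(\eta/4,\tau)$-probe from Lemma 5. We may assume that $H_0\ge2$.

First we extend the probe to boards of length $H_1=H_0^{\lceil4H_0/\eta\rceil}$ whose *average* demand is at least $\eta/2$. Cut the board into $H_0$ equal parts. If every part has average demand at least $\eta/4$, merge each into a cell and run the probe. Otherwise some part exceeds the current average by at least $\eta/(4H_0)$, and we repeat inside that part. Averages never exceed 1, so there are fewer than $\lceil4H_0/\eta\rceil$ descents. The probe is therefore run, and it scans mass at least $\mu_0$.

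Now let the $H$ cells be the leaves of a complete $H_1$-ary tree of height greater than $2H_1/(\mu_0\eta)$. Treat the levels bottom-up. The *residual demand* of a node is its total original demand minus $\sum_iP(X_i)$, taken over the earlier probe outputs $X_i$ under it. If this is at least $\eta/2$ per leaf, run the extended probe on the merged children, with those outputs deleted. This scans mass at least $\mu_0/H_1$ per leaf.

Suppose that the final residual demand of the root exceeds $\eta H$. Residual demands only fall, and they never exceed 1 per leaf. So at least a fraction $\eta/2$ of the nodes of every internal level were probed. The total scanned mass would then exceed $H$, which is impossible.

Hence $\sum_iP(X_i)\ge\sum_td_t-\eta H$. Together with $D(X_i)\le\tau\mu(X_i)$, this gives (3). ∎

*Proof of Theorem 5.* Put $\varepsilon=(1-\rho)/4$ and $w=\lceil b/\varepsilon\rceil$. Any $f$ consecutive periods of $w$ slots have load in $(1-3\varepsilon)fw\cdot co(\mathcal S)$. Take $H$ from Lemma 4 with $\ell=IJ$ and $\eta=\tau=\varepsilon/L_{\max}$, and use frames of $T=Hw$ slots.

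If $q=0$, scan nothing. Otherwise scale $q$ so that $L_{\max}wh(q)=1$. Give each class the weight of its type, ignoring types of weight zero. Then
$$q\cdot\Phi(B)=\mu(B)-P(B),\qquad q\cdot C(B,X)=\mu(B)-P(X)+D(X).$$

Let $B_t$ be the jobs of the $t$-th period of a batch. We have $\mu(B_t)\le L_{\max}\,q\cdot\Phi(B_t)\le1$. By the first identity, the demands $d_t=\mu(B_t)-(1-3\varepsilon)/L_{\max}$ make the batch a board. By (3) and the second identity,
$$q\cdot C(B,X)\le\mu(B)-\sum_td_t+(\eta+\tau)H=(1-\varepsilon)Th(q).$$
So the rule fits, and Lemma 2 applies. ∎

## 7 Conclusions, Extensions and Open Problems

### 7.1 More information

Against window adversaries, deterministic scanning can guarantee exactly the fraction $\rho^*$ of the capacity region of [1], for long windows and in the worst case over clouds. The input in Theorem 2 is periodic, so knowing future arrival times, types and lengths does not help. Neither does learning the status of an unscanned job when it finishes, since the adversary reports all such jobs as malicious.

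The proof does require the adversary to control the genuine jobs. It also does not cover randomized schedulers that defer their decisions and face an input fixed in advance.

### 7.2 A fixed number of types

In a unit cloud with $J\ge2$ types and one length $L\ge2$, the threshold for long windows lies between $1-\gamma_L$ and $1-\gamma_{L,J}$. The gap is $O(L/J)$. The exact value for each $J$ remains open.

### 7.3 Size of the backlog

In general clouds, the bound given by Lemma 2 is exponential in the frame length. The frames used in Theorem 5 come from a nested recursion and are far longer than Theorem 4 requires. Is the optimal deterministic backlog against leaky-bucket adversaries singly exponential in $1/(1-\rho)$?
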